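\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Qhat}{\hat{\mathbb{Q}}_{\epsilon,t}}
\newcommand{\ambset}{\mathbb{D}_{\epsilon,t}}
\newcommand{\teff}{\bar\theta^{\mathrm{eff}}_{\epsilon,t}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Direct Proof of the Residual-Aware DR-EKF Certificate:\\
Removing the Surrogate System via a Scalar Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual-aware distributionally robust extended Kalman filter (DR-EKF) of Jang, Lee, Hakobyan, Hovakimyan, and Yang comes with a recursive certificate. It bounds the prior and posterior mean-squared errors and gives a Wasserstein ball containing the law of the noise after the linearization residuals are added to it. The hypotheses are Lipschitz Jacobians on a region that almost surely contains the segments between states and estimates, bounded error kurtosis, known Wasserstein radii for the noise, and deterministic bounds on the filter matrices. We give a short, self-contained proof under the same hypotheses and with the same constants. The original argument splits the error into a linear surrogate and a mismatch, and bounds them separately. We observe that the two resulting scalar recursions add up to the bound that Minkowski's inequality gives for the true error. The split can therefore be dropped, and the theorem follows from one induction with one prediction estimate and one update estimate.
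\end{abstract}

\section{Introduction}

A controller that acts on a state estimate also needs to know how far off that estimate may be. For linear systems with known noise statistics, the Kalman filter supplies this information through its error covariance~\cite{kalman}. The covariance propagated by the extended Kalman filter (EKF) carries no such guarantee, because the noise model may be wrong and the Taylor remainders are ignored.

Each difficulty has its own literature. On the nonlinear side, mean-squared error (MSE) bounds have been obtained from Lyapunov functions and quadratic remainder bounds~\cite{reif}, from propagated matrix bounds~\cite{hexner}, and, for linear measurements under contraction conditions, from direct estimates of the true error~\cite{delmoral,karvonen}. On the distributional side, Wasserstein ambiguity sets have been used to design robust estimators for linear models~\cite{shafieezadeh,nguyen} and to propagate uncertainty through dynamical systems~\cite{aolaritei,figueiredo}.

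Jang et al.~\cite{jang} bring the two together by enlarging the Wasserstein radius until it covers the linearization residuals. Their main theorem, \cite[Theorem~1]{jang}, certifies the enlarged radius and bounds the prior and posterior MSE. Its proof introduces a linear surrogate of the error, bounds the surrogate by one induction, and controls the mismatch between the surrogate and the true error by a second. The same authors' later work~\cite{wrap} treats the linearized update and leaves the residuals aside. We know of no other proof of the certificate.

We show that neither auxiliary process is needed. The posterior bound in~\cite{jang} is a sum $\bar V_t=\bar s_t+\rho_t$ of a surrogate bound and a mismatch bound. Adding the recursions for the two summands expresses $\bar V_t$ directly through the prior bound $\gamma_t$, and this expression matches the measurement update of the true error term by term.

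This note makes two contributions:
\begin{itemize}
\item We reduce the certificate recursion of~\cite{jang} to an equivalent one that carries a single scalar between stages.
\item We prove all three parts of \cite[Theorem~1]{jang} by one induction on the true error, under its four assumptions (local curvature, fourth moments, nominal radius, and deterministic envelopes). Beyond calculus, the proof uses only the triangle inequalities in $L^2$ and for the Wasserstein distance.
\end{itemize}

The theorem, the filter, and the treatment of residuals as noise are due to~\cite{jang}. Our residual estimate, prediction estimate, and feasibility step also appear there, and we prove them again in full. Estimating the true error directly is an established technique~\cite{delmoral,karvonen}. Our observation is that it gives exactly the constants of~\cite{jang}, so the rest of that proof can be removed.

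Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} derives the identity and states the theorem, and Section~\ref{sec:compare} compares the two arguments. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A random vector $z$ has law $\Law(z)$ and root-mean-square norm $\rms{z}:=(\E\|z\|^2)^{1/2}$. The laws on $\R^d$ with a finite second moment form the set $\mathcal P_2(\R^d)$.

\subsection{Problem Setup}

The state $x_t\in\R^{n_x}$ and the measurement $y_t\in\R^{n_y}$ obey
\[
x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad t\ge0,
\]
where the inputs $u_t$ are known and $f,h$ are continuously differentiable. Given deterministic nominal means $\hat x_0^-$, $\hat w_t$, and $\hat v_t$, the filter starts at $\bar x_0^-=\hat x_0^-$ and iterates
\[
\bar x_t=\bar x_t^-+K_t\bigl(y_t-h(\bar x_t^-)-\hat v_t\bigr),\qquad
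\bar x_{t+1}^-=f(\bar x_t,u_t)+\hat w_t .
\]
We allow arbitrary random gains $K_t$, subject to Assumption~\ref{ass:env} below. The DR-EKF is the case in which $K_t$ is the gain $K_t^*$ obtained from the semidefinite program in \cite[Algorithm~1]{jang}.

The initial state plays the role of the first process noise, so we put $w_{-1}:=x_0$ and $\hat w_{-1}:=\hat x_0^-$. The stacked noise of stage $t\ge0$ is then
\[
\epsilon_t:=[w_{t-1}^\top,\,v_t^\top]^\top .
\]

\subsection{Wasserstein Ambiguity Sets}

For $\mathbb P,\mathbb Q\in\mathcal P_2(\R^d)$, the distance $W_2(\mathbb P,\mathbb Q)$ is the infimum of $\rms{z-z'}$ over all couplings, that is, over all pairs with $\Law(z)=\mathbb P$ and $\Law(z')=\mathbb Q$. It is a metric on $\mathcal P_2(\R^d)$~\cite[Chapter~6]{villani}.

Each stage has a nominal noise law $\Qhat$ whose two blocks have means $\hat w_{t-1},\hat v_t$ and covariances $\hat\Sigma_{w,t-1},\hat\Sigma_{v,t}$. Here $\hat\Sigma_{w,-1}:=\hat\Sigma_{x,0}^-$ is the nominal initial covariance. In~\cite{jang} the two blocks are independent Gaussians. We set
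\[
\sigma_{w,t-1}:=\sqrt{\Tr\hat\Sigma_{w,t-1}},\qquad
\sigma_{v,t}:=\sqrt{\Tr\hat\Sigma_{v,t}},
\]
and define the ambiguity set of radius $\theta$ by
\[
\ambset(\theta):=\bigl\{\mathbb P\in\mathcal P_2(\R^{n_x+n_y}) : W_2(\mathbb P,\Qhat)\le\theta\bigr\}.
\]

\section{Direct Approach to the MSE Certificate}\label{sec:main}

We write down the equations of the true error, bound the terms that drive them, and then put the certificate recursion into the same form as these equations.

\subsection{True Error Dynamics and Effective Noise}

For $t\ge0$, let $e_t^-:=x_t-\bar x_t^-$ and $e_t:=x_t-\bar x_t$. Define the Jacobians and residuals
\begin{align*}
A_t&:=\tfrac{\partial f}{\partial x}(\bar x_t,u_t), &
r_t^f&:=f(x_t,u_t)-f(\bar x_t,u_t)-A_te_t,\\
C_t&:=\tfrac{\partial h}{\partial x}(\bar x_t^-), &
r_t^h&:=h(x_t)-h(\bar x_t^-)-C_te_t^-,
\end{align*}
and let $e_{-1}$, $A_{-1}$, and $r^f_{-1}$ be zero. The innovation $y_t-h(\bar x_t^-)-\hat v_t$ equals $C_te_t^-+(v_t-\hat v_t)+r_t^h$. Subtracting the filter from the system therefore gives, for all $t\ge0$,
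\begin{align}
e_t^-&=A_{t-1}e_{t-1}+(w_{t-1}-\hat w_{t-1})+r^f_{t-1},\label{eq:prior}\\
e_t&=(I-K_tC_t)\,e_t^--K_t\bigl((v_t-\hat v_t)+r_t^h\bigr).\label{eq:post}
\end{align}
The effective noise of~\cite{jang} is the stacked noise plus the residuals:
\begin{equation}\label{eq:eff}
\tilde\epsilon_t:=\epsilon_t+\begin{bmatrix}r^f_{t-1}\\ r^h_t\end{bmatrix}.
\end{equation}

\subsection{Bounding the Noise and the Residuals}

The assumptions are those of~\cite{jang}, in the same order. In the first, we spell out the locality condition under which that paper works (see Remark~\ref{rem:local}).

\begin{assumption}[Local curvature]\label{ass:curv}
The Jacobians $\frac{\partial f}{\partial x}(\cdot,u_t)$ and $\frac{\partial h}{\partial x}$ are Lipschitz, with constants $L_f$ and $L_h$, on a neighborhood of the filter trajectory. Almost surely, this neighborhood contains the segments from $\bar x_t$ to $x_t$ and from $\bar x_t^-$ to $x_t$, for every $t\ge0$.
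\end{assumption}

\begin{assumption}[Fourth moments]\label{ass:kurt}
For some constants $\alpha_f,\alpha_h\ge0$ and all $t\ge0$,
\[
(\E\|e_t\|^4)^{1/2}\le\alpha_f\,\E\|e_t\|^2,\qquad
(\E\|e_t^-\|^4)^{1/2}\le\alpha_h\,\E\|e_t^-\|^2 .
\]
\end{assumption}

\begin{assumption}[Nominal radius]\label{ass:radius}
Radii $\theta_{\epsilon,t}\ge0$ are given such that $\Law(\epsilon_t)\in\ambset(\theta_{\epsilon,t})$ for all $t\ge0$.
\end{assumption}

\begin{lemma}[Noise and residual bounds]\label{lem:inputs}
Under Assumptions~\ref{ass:curv}--\ref{ass:radius}, for all $t\ge0$,
\begin{align}
\rms{w_{t-1}-\hat w_{t-1}}&\le\sigma_{w,t-1}+\theta_{\epsilon,t}, &
\rms{v_t-\hat v_t}&\le\sigma_{v,t}+\theta_{\epsilon,t},\label{eq:noise}\\
\rms{r^f_{t-1}}&\le\tfrac{L_f}{2}\alpha_f\rms{e_{t-1}}^2, &
\rms{r^h_t}&\le\tfrac{L_h}{2}\alpha_h\rms{e_t^-}^2.\label{eq:res}
\end{align}
\end{lemma}
Appendix~\ref{app:lemma} contains the proof.

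\subsection{Scalar Identity and Main Result}

\begin{assumption}[Deterministic envelopes]\label{ass:env}
For each $t\ge0$, deterministic numbers $\bar a_t,\bar m_t,\bar k_t$ satisfy, almost surely,
\[
\|A_t\|\le\bar a_t,\qquad \|I-K_tC_t\|\le\bar m_t,\qquad \|K_t\|\le\bar k_t .
\]
\end{assumption}

Set $\bar a_{-1}=\bar s_{-1}=\rho_{-1}=\bar V_{-1}=0$. The certificate of \cite[(17)--(20)]{jang}, including its initial values, is then given for $t\ge0$ by
\begin{equation}\label{eq:cert}
\begin{aligned}
\bar\eta^f_{t-1}&:=\tfrac{L_f}{2}\alpha_f\bar V_{t-1}^2,\\
\gamma_t&:=\bar a_{t-1}\bar V_{t-1}+\sigma_{w,t-1}+\theta_{\epsilon,t}+\bar\eta^f_{t-1},\\
\bar\eta^h_t&:=\tfrac{L_h}{2}\alpha_h\gamma_t^2,\\
\teff&:=\theta_{\epsilon,t}+\sqrt{(\bar\eta^f_{t-1})^2+(\bar\eta^h_t)^2},
\end{aligned}
\end{equation}
together with
\begin{equation}\label{eq:split}
\begin{aligned}
\bar s_t&:=\bar m_t\bigl(\bar a_{t-1}\bar s_{t-1}+\sigma_{w,t-1}+\theta_{\epsilon,t}\bigr)+\bar k_t\bigl(\sigma_{v,t}+\theta_{\epsilon,t}\bigr),\\
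\rho_t&:=\bar m_t\bigl(\bar a_{t-1}\rho_{t-1}+\bar\eta^f_{t-1}\bigr)+\bar k_t\,\bar\eta^h_t,\\
\bar V_t&:=\bar s_t+\rho_t .
\end{aligned}
\end{equation}
The bracket in the definition of $\rho_t$ is called $\rho_t^-$ in~\cite{jang}.

Now add the first two lines of~\eqref{eq:split}. Since $\bar s_{t-1}+\rho_{t-1}=\bar V_{t-1}$, the two brackets multiplying $\bar m_t$ sum to $\gamma_t$. Hence
\begin{equation}\label{eq:key}
\boxed{\;\bar V_t=\bar m_t\,\gamma_t+\bar k_t\bigl(\sigma_{v,t}+\theta_{\epsilon,t}+\bar\eta^h_t\bigr),\qquad t\ge0.\;}
\end{equation}
The formula for $\gamma_t$ is~\eqref{eq:prior} with each term replaced by its bound, and~\eqref{eq:key} is the same replacement in~\eqref{eq:post}. The proof of the theorem consists of making these two replacements in turn.

\begin{theorem}[True MSE certificate of Jang et al.]\label{thm:main}
Under Assumptions~\ref{ass:curv}--\ref{ass:env}, the quantities defined by~\eqref{eq:cert} and~\eqref{eq:split} satisfy, for all $t\ge0$:
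\begin{enumerate}
\item[(i)] \emph{(Marginal feasibility)} $\Law(\tilde\epsilon_t)\in\ambset(\teff)$.
\item[(ii)] \emph{(Prior MSE)} $\E\|e_t^-\|^2\le\gamma_t^2$.
\item[(iii)] \emph{(Posterior MSE)} $\E\|e_t\|^2\le\bar V_t^2$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:theorem}. Taking $K_t=K_t^*$ gives \cite[Theorem~1]{jang}.

\begin{remark}[Implementation]
Replacing~\eqref{eq:split} by~\eqref{eq:key} removes $\bar s_t$, $\rho_t^-$, and $\rho_t$ from \cite[Algorithm~1]{jang} without changing any radius, gain, or estimate. The certificate then carries only $\bar V_t$ to the next stage.
\end{remark}

\begin{remark}[Locality]\label{rem:local}
The conclusions at stage $t$ use the assumptions only up to stage $t$, so they hold on any horizon on which the assumptions do. The segment condition in Assumption~\ref{ass:curv} is the one used in \cite[Appendices~B and~C]{jang} and described in \cite[Remark~3]{jang}.

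That condition cannot be omitted. Take a scalar system with $h\equiv0$ and a smooth, bounded $f(x)$ that vanishes on $[-1,1]$ but not everywhere. Let $x_0,w_t,v_t$ be independent standard normals, with exact nominal laws and $\theta_{\epsilon,t}=0$. On $(-1,1)$ we may take $L_f=L_h=0$. The effective radius is then zero, so $K_t^*$ is the nominal Kalman gain, which is zero, and every estimate equals $0$. Assumption~\ref{ass:kurt} holds because $\E x_t^2\ge1$ and $\sup_t\E x_t^4<\infty$. Assumption~\ref{ass:env} holds with $\bar a_t=\bar k_t=0$ and $\bar m_t=1$. Yet $\E|e_1^-|^2=1+\E f(x_0)^2>1=\gamma_1^2$.
\end{remark}

\section{Comparison with the Original Proof}\label{sec:compare}

The argument in \cite[Appendices~B--F]{jang} writes $e_t=\hat e_t+\delta_t$, where $\hat e_t$ solves~\eqref{eq:prior}--\eqref{eq:post} with the residuals deleted. It estimates the prediction step three times, for $\hat e_t^-$, $\delta_t^-$, and $e_t^-$. It estimates the update for $\hat e_t$ and for $\delta_t$, and then recombines the two. Identity~\eqref{eq:key} shows that this decomposition gains nothing in the constants. Table~\ref{tab:compare} records what disappears with it.

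\begin{table}[ht]
\centering
\caption{Structure of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{lcc}
\toprule
 & Proof in~\cite{jang} & Present proof\\
\midrule
Auxiliary random processes & $\hat e_t^-,\ \hat e_t,\ \delta_t^-,\ \delta_t$ & none\\
Inductions & 2 & 1\\
Bounds carried between stages & 3 & 1\\
Error estimates per stage & 6 & 2\\
\bottomrule
\end{tabular}
\end{table}

There are two smaller savings. First, \cite{jang} obtains~\eqref{eq:noise} from the Gelbrich inequality and a trace bound quoted from earlier work, whereas we read it off a coupling. Second, treating $x_0$ as $w_{-1}$ removes the three separate arguments for $t=0$. Neither proof uses independence of the noises or optimality of the gain, so we do not claim that generality as new.

\section{Conclusions}

Under its original curvature, kurtosis, radius, and envelope assumptions, the DR-EKF certificate follows from applying Minkowski's inequality to the two equations of the true error. The surrogate and mismatch bounds are two summands of a single scalar recursion. The resulting bounds equal those of~\cite{jang}, so they are just as conservative and may grow with time. Sharper versions could start from the two estimates~\eqref{eq:step1} and~\eqref{eq:step2} below.

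\appendix

\section{Proof of Lemma~\ref{lem:inputs}}\label{app:lemma}

\begin{proof}
\emph{Noise.} Consider any coupling of $\epsilon_t$ with a vector $g\sim\Qhat$, and let $g_v$ be the second block of $g$. By Minkowski's inequality,
\[
\rms{v_t-\hat v_t}\le\rms{g_v-\hat v_t}+\rms{v_t-g_v}\le\sigma_{v,t}+\rms{\epsilon_t-g}.
\]
The left side does not depend on the coupling, and the infimum of the last term is at most $\theta_{\epsilon,t}$ by Assumption~\ref{ass:radius}. The same argument with the first block bounds $w_{t-1}-\hat w_{t-1}$.

\emph{Residuals.} By Assumption~\ref{ass:curv}, almost surely,
\[
\|r_t^h\|=\Bigl\|\int_0^1\Bigl(\tfrac{\partial h}{\partial x}(\bar x_t^-+se_t^-)-C_t\Bigr)e_t^-\,ds\Bigr\|
\le\int_0^1 sL_h\|e_t^-\|^2\,ds=\tfrac{L_h}{2}\|e_t^-\|^2 .
\]
Taking $L^2$ norms and using Assumption~\ref{ass:kurt} gives the bound on $r_t^h$. The same argument with $f(\cdot,u_{t-1})$ at $\bar x_{t-1}$ bounds $r^f_{t-1}$ for $t\ge1$, and $r^f_{-1}=0$.
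\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
We show $\rms{e_t}\le\bar V_t$ by induction and obtain (i) and (ii) along the way. Both sides vanish at $t=-1$. Let $t\ge0$ and suppose $\rms{e_{t-1}}\le\bar V_{t-1}$.

By~\eqref{eq:res}, $\rms{r^f_{t-1}}\le\bar\eta^f_{t-1}$. Minkowski's inequality in~\eqref{eq:prior}, with Assumption~\ref{ass:env} and~\eqref{eq:noise}, gives
\begin{equation}\label{eq:step1}
\rms{e_t^-}\le\bar a_{t-1}\bar V_{t-1}+\sigma_{w,t-1}+\theta_{\epsilon,t}+\bar\eta^f_{t-1}=\gamma_t,
\end{equation}
which is (ii). By~\eqref{eq:res} again, $\rms{r^h_t}\le\bar\eta^h_t$. The same estimate in~\eqref{eq:post}, followed by~\eqref{eq:key}, gives
\begin{equation}\label{eq:step2}
\rms{e_t}\le\bar m_t\gamma_t+\bar k_t\bigl(\sigma_{v,t}+\theta_{\epsilon,t}+\bar\eta^h_t\bigr)=\bar V_t,
\end{equation}
which is (iii) and completes the induction.

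Finally, by~\eqref{eq:eff} and the two residual bounds just obtained, $\tilde\epsilon_t$ is square-integrable and
\[
W_2(\Law(\tilde\epsilon_t),\Qhat)\le W_2(\Law(\epsilon_t),\Qhat)+\rms{\tilde\epsilon_t-\epsilon_t}
\le\theta_{\epsilon,t}+\sqrt{(\bar\eta^f_{t-1})^2+(\bar\eta^h_t)^2}=\teff .
\]
The first step is the triangle inequality for $W_2$ with the coupling $(\tilde\epsilon_t,\epsilon_t)$, and the second uses Assumption~\ref{ass:radius}. This is (i).
\end{proof}

\end{document}
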